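# Two Parallel Iterations Suffice for the Nested Optimization of Continuous Subanalytic Functions

Claude

*Autonomous unpublished manuscript*

A parallel asynchronous algorithm is proposed for black-box global optimization of continuous subanalytic functions on a cube of fixed dimension $N$. These functions may be multiextremal and nonsmooth, with singularities of unknown position and type. Given a bound $K$ on the regularity of the function, the algorithm performs two parallel iterations with $O(\log^{2N^2}(1/\varepsilon))$ evaluations in total. It returns a minorant and a majorant that differ by at most $\varepsilon$ everywhere, and so solves all subproblems of the nested optimization scheme at once. If the function satisfies a polynomial equation with analytic coefficients, $O(\log^N(1/\varepsilon))$ evaluations suffice. On this subclass, for large enough $K$, that order is optimal in the worst case among deterministic methods, and methods with one iteration need $\Omega(\varepsilon^{-N/2})$ evaluations. The parallelization is nonredundant for any number of processors and any evaluation times. Constants depend on $N$ and $K$, and only evaluations are counted as cost.

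KEY WORDS: Global optimization; nested optimization; parallel asynchronous computations; subanalytic functions; speed up.

## 1. INTRODUCTION

The subject of this paper is the problem

$$f^*=\min\{f(y):y\in D\},\qquad D=[-1,1]^N, \tag{1}$$

together with the subproblems into which the nested optimization scheme decomposes it. The function $f$ is continuous, is scaled so that $|f|\le 1/2$, and is accessible only through *trials*, i.e., evaluations at chosen points. An *iteration* is a group of trials whose points are all chosen before any of their results is known. Trials are assumed to be so expensive that other computations can be neglected.

Sergeyev and Grishagin [17] combined the nested scheme (see Carr and Howe [6]; Pijavskii [15]) with an asynchronous univariate Lipschitz method. Their aim was to keep many processors busy without *redundant* trials, which the sequential method would not make. They proved nonredundancy for two processors in a univariate search with a second, nearly global minimizer. Related schemes are studied in Grishagin, Sergeyev, and Strongin [12] and in Strongin, Gergel, and Barkalov [19].

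The Lipschitz condition alone limits what any such method can achieve. With an overestimated Lipschitz constant, certifying accuracy $\varepsilon$ at a smooth interior minimum takes at least of the order of $\varepsilon^{-N/2}$ trials, up to a logarithm (see Bachoc, Cesari, and Gerchinovitz [2]; see also Zhao [22]). Nearly exponential convergence is known when the near-optimality dimension is zero (see Bartlett, Gabillon, and Valko [3]), but it takes many iterations and gives no certificate.

For analytic functions, interpolation at $O(\log^N(1/\varepsilon))$ fixed points is cheap and perfectly parallel. A single kink destroys this rate, however, and the nested scheme creates kinks even from analytic data. The natural class that is preserved by the scheme is that of continuous subanalytic functions. Their wells can be arbitrarily narrow along a line, so a grid of moderate size will miss them.

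We show that one additional iteration overcomes this difficulty. The first iteration uses a uniform grid, and an algebraic hypersurface is fitted to the results. The whole graph of $f$, including the parts missed by the grid, then lies in a thin tube around that hypersurface. The second iteration determines which branch of the tube the graph follows.

Several ingredients are borrowed. Auxiliary polynomials of this kind are central to Bombieri and Pila [5]. Implicit algebraic approximants appear in Shafer [18] and Dokken [9], and extrapolation of analytic functions from a uniform grid is analyzed in Demanet and Townsend [8].

The closest recovery results known to us give algebraic rates. Aràndiga *et al.* [1] and Plaskota, Wasilkowski, and Zhao [16] treat piecewise smooth functions of one variable. Marx *et al.* [14] localize a multivariate graph in a polynomial sublevel set and obtain rates in $L^1$. We know of no earlier polylogarithmic bound for guaranteed optimization or uniform recovery of subanalytic functions from their values, with any number of iterations.

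Section 2 introduces the nested subproblems and the function classes. Section 3 describes the algorithm. Section 4 establishes its accuracy, cost, and speed up. Section 5 contains lower bounds, and Section 6 discusses what remains open.

## 2. NESTED OPTIMIZATION SCHEME AND SUBANALYTIC FUNCTIONS

The nested scheme associates with (1) the functions

$$f_N=f,\qquad f_{i-1}(y_1,\dots,y_{i-1})=\min_{-1\le y_i\le1}f_i(y_1,\dots,y_i),\quad 1\le i\le N, \tag{2}$$

so that $f_0=f^*$. We also allow any of the minima in (2) to be replaced by maxima.

A continuous function on $D$ is *subanalytic* if its graph is a subanalytic set (see Bierstone and Milman [4]). The class contains the functions analytic near $D$ and the continuous semialgebraic functions. It is closed under sums, products, composition, and the operations (2). We use three classical facts.

* *Uniformization* ([4], Theorem 0.1). A compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.
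* *Hölder continuity.* A continuous subanalytic function on $D$ is Hölder continuous. This follows from the Łojasiewicz inequality ([4], Theorem 6.4).
* *Cell decomposition* (see van den Dries and Miller [10]). For a compact subanalytic set $Z\subset D\times\mathbb R$, the cube $D$ splits into finitely many connected subanalytic cells, over each of which $Z$ is a finite disjoint union of continuous subanalytic graphs and bands between such graphs.

Let $E=[-1,1]^{N+1}$, with points written as $(y,z)$. We use the maximum norm $|\cdot|$ and logarithms to base 2. For $S\subset\mathbb R^l$, the set of complex points at distance less than $\rho$ from $S$ is denoted by $S^\rho$. The role of the Lipschitz constant is played by an integer $K\ge2$.

**Definition 1.** A function $f:D\to[-1/2,1/2]$ belongs to $\mathcal F_K$ if

$$|f(y)-f(y')|\le K|y-y'|^{1/K},\qquad y,y'\in D, \tag{3}$$

and its graph is covered by the images of finitely many maps $\varphi=(\varphi_y,\varphi_z):D\to E$, called *sheets*, with the following properties:

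(i) $\varphi$ extends holomorphically to $D^{1/K}$, where $|\varphi|\le K$;

(ii) $\varphi$ maps some cube of radius $1/K$ contained in $D$ into the graph of $f$, and the Jacobian determinant of $\varphi_y$ at the center $t_0$ of this cube is at least $1/K$ in modulus.

For example, let $f$ be a continuous selection of finitely many analytic functions $g_j:D\to[-1,1]$. One can take the sheets $(t,g_j(t))$. Then (ii) says that each $g_j$ coincides with $f$ on some cube of radius $1/K$. Elsewhere $g_j$ may be active on arbitrarily thin sets. Some condition of this kind is needed for a guarantee, since otherwise a piecewise linear spike could be hidden anywhere.

**Definition 2.** A function $f\in\mathcal F_K$ belongs to $\mathcal A_K$ if

$$H(y,f(y))=0\ \text{ on }D,\qquad H(y,z)=\sum_{j=0}^K a_j(y)z^j, \tag{4}$$

where $H$ is real on $E$, is holomorphic with $|H|\le1$ on $E^{1/K}$, and satisfies $\max_E|H|\ge1/K$.

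Both classes increase with $K$. The sheets and the equation are not known to the algorithm.

**Proposition 1.** Let $f:D\to[-1/2,1/2]$ be continuous. If $f$ is subanalytic, then $f\in\mathcal F_K$ for some $K$. If $f$ satisfies a polynomial equation whose coefficients are real analytic near $D$ and not all zero on $D$, then $f\in\mathcal A_K$ for some $K$.

*Proof.* Let $f$ be subanalytic. Then (3) holds for large $K$. Uniformize the graph by a map $(\varphi_y,\varphi_z)$, and discard the components of the manifold on which $\varphi_y$ has rank less than $N$ everywhere. Their images in $D$ have measure zero. The images of the other components form a compact set of full measure, which must be $D$. Hence these components cover the graph.

Cover them by finitely many analytic charts parametrized by the closed cube $D$. By analyticity, the Jacobian of $\varphi_y$ is nonzero at some interior point of every chart. Thus (i) and (ii) hold for large $K$.

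For the second assertion, apply cell decomposition to the zero set of the equation in $E$. There are no bands over open cells, since the coefficients cannot all vanish on an open set. By continuity, $f$ coincides on each open cell with one of the graphs. The graph of $f$ is the closure of the union of these pieces, so it is subanalytic. It remains to normalize $H$ and enlarge $K$. □

The second assertion covers all continuous semialgebraic functions and the eigenvalues of symmetric analytic matrices. It also covers everything built from analytic functions by sums, products, radicals, and finite maxima and minima. After scaling, both families of test functions in [17] are of this type.

## 3. THE PARALLEL ASYNCHRONOUS ALGORITHM WITH TWO ITERATIONS

Let $T_\beta$ be the products of Chebyshev polynomials in the $N+1$ variables $(y,z)$, and let $|\beta|_1$ be the sum of their degrees. Put $R=1+1/(3K)$. For $P=\sum c_\beta T_\beta$ with real coefficients, define

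$$\|P\|^2=\sum c_\beta^2,\qquad \|P\|_R^2=\sum c_\beta^2R^{2|\beta|_1}. \tag{5}$$

The two-iteration algorithm (TIA) has integer parameters $n,d,k$ and real parameters $\lambda\ge0$, $\delta_0>0$, $\kappa>0$, which are chosen in Section 4. Within an iteration, a processor that becomes free immediately takes any trial not yet started.

**Step 1.** Execute trials at the $n^N$ grid points whose coordinates have the form $-1+(2j-1)/n$, $1\le j\le n$. The iteration may be closed once at most $\kappa n^N$ trials remain unfinished, and these are then abandoned. Let $Y$ be the set of points of the completed trials.

**Step 2.** Among the polynomials of degree at most $d$ in each $y_i$ and at most $k$ in $z$, with $\|P\|=1$, find one that minimizes

$$J(P)=n^{-N}\sum_{y\in Y}P(y,f(y))^2+\lambda^2\|P\|_R^2. \tag{6}$$

If $P$ does not depend on $z$, report failure.

**Step 3.** For $\delta\in[\delta_0,2\delta_0]$, put $W=P^2-\delta^2$ and let $\Delta(y)$ be the resultant of $W$ and $\partial W/\partial z$ with respect to $z$. Choose $\delta$ so that $\Delta\not\equiv0$. Call the connected components of

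$$D'=\{y\in\operatorname{int}D:\Delta(y)\ne0\}$$

*regions*. Over each region, the real roots of $W(y,\cdot)$ are continuous functions $\zeta_1(y)<\zeta_2(y)<\cdots$.

**Step 4.** Execute one trial in each region. If $|P(y,f(y))|\ge\delta$ at one of these points, report failure. Otherwise each result lies between two consecutive roots $\zeta_j,\zeta_{j+1}$. Put $\zeta^-=\zeta_j$ and $\zeta^+=\zeta_{j+1}$ throughout the corresponding region.

**Step 5.** Return the functions

$$\underline f(y)=\sup_{y'\in D'}\{\zeta^-(y')-K|y-y'|^{1/K}\},\qquad \overline f(y)=\inf_{y'\in D'}\{\zeta^+(y')+K|y-y'|^{1/K}\}. \tag{7}$$

**Remark 1.** Steps 3 and 4 are well defined. Fix a point $y$ at which the leading coefficient of $P$ in $z$ is nonzero. Then $\Delta(y)\ne0$ unless $\delta$ or $-\delta$ is a critical value of $P(y,\cdot)$, so only finitely many $\delta$ are excluded. Over $D'$, the polynomial $W(y,\cdot)$ has constant degree and simple roots, which gives the continuous functions $\zeta_j$. Moreover, $W\to+\infty$ as $z\to\pm\infty$, so a point where $W<0$ lies between two roots.

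**Remark 2.** Step 2 is a symmetric eigenvector problem. The functions (7) are semialgebraic analogues of the bounds of Pijavskii [15]. Steps 3–5, and the problems (2) for $\underline f$ and $\overline f$, can be handled by cylindrical algebraic decomposition (see Collins [7]) in a number of variables depending only on $N$.

## 4. CONVERGENCE AND NONREDUNDANCY

In this section, $C$, $c$, and $\theta$ denote positive constants that depend only on $N$ and $K$ and may change from line to line.

We need standard facts about the Bernstein ellipse with foci $\pm1$ and sum of semiaxes $\varrho$ (see Trefethen [20]). On this ellipse $|T_j|\le\varrho^j$. If a function is holomorphic and bounded by 1 inside it, its $j$th Chebyshev coefficient is at most $2\varrho^{-j}$ in modulus. Both facts apply to each variable in turn.

Fix $\sigma\in(0,1/2]$ so that $E^\sigma$ lies in the product of the ellipses with $\varrho=\sqrt R$. The Cauchy–Schwarz inequality gives

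$$|P|\le C\|P\|_R\quad\text{on }E^\sigma. \tag{8}$$

We also use the *two-constants inequality*. Let $S$ be a real cube or segment, and let $0<\rho'<\rho$. Suppose that $h$ is holomorphic with $|h|\le1$ on $S^\rho$, and that $|h|\le\mu\le1$ on a polydisc of radius $\rho'$ centered in $S$. Then $|h|\le\mu^\vartheta$ on $S$, where $\vartheta>0$ depends only on $S,\rho,\rho'$. This follows by applying Hadamard's three-circles theorem along a chain of discs in a complex line.

The first lemma shows that a polynomial which is small at the completed trials is small on the entire graph.

**Lemma 1.** There is $\kappa=\kappa(N,K)>0$ with the following property. Let $f\in\mathcal F_K$, and let $Y$ omit at most $\kappa n^N$ grid points. If $\|P\|_R\le1$, $0\le s\le n$, and $|P(y,f(y))|\le2^{-s}$ on $Y$, then

$$|P(y,f(y))|\le C2^{-\theta s}\quad\text{for all }y\in D.$$

*Proof.* It suffices to bound $P\circ\varphi$ on $D$ for each sheet $\varphi$. By Cauchy's estimates, there is $\rho_1=\rho_1(N,K)\le1/K$ such that $\varphi(D^{\rho_1})\subset E^\sigma$. Hence $|P\circ\varphi|\le C$ on $D^{\rho_1}$ by (8).

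By (ii), Cauchy's estimates, and the inverse function theorem, $\varphi_y$ has a holomorphic local inverse $\psi$ near the closed polydisc of some radius $\rho=\rho(N,K)\le1$ about $\varphi_y(t_0)$. We can arrange that $|\psi-t_0|<\rho_1$, and $\psi$ is real at real points. At the real points of this polydisc, (ii) gives $\varphi(\psi(y))=(y,f(y))$. Thus $P(y,f(y))$ has a holomorphic extension $G=P\circ\varphi\circ\psi$ to the polydisc, with $|G|\le C$.

*One variable.* Let $h$ be holomorphic with $|h|\le1$ on $|\xi-a|\le\rho$, where $a$ is real. Suppose that $|h|\le2^{-s}$ at $\gamma n$ or more grid points of $[a-\rho/8,a+\rho/8]$, where $0<\gamma\le1$.

For an integer $1\le q\le\gamma n$, take every $\lfloor\gamma n/q\rfloor$th of these points. This gives $q$ nodes with consecutive gaps at least $\gamma/q$. On the disc $|\xi-a|\le\rho/8$, the moduli of the Lagrange basis polynomials have sum at most

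$$\Big(\frac{\rho q}{4\gamma}\Big)^{q-1}\frac{2^{q-1}}{(q-1)!}\le\Big(\frac e\gamma\Big)^q.$$

Hermite's integral formula bounds the interpolation error on the same disc by $(8/7)(2/7)^q\le2^{-q}$.

Take $q=\lfloor\theta_1s\rfloor$, where $\theta_1=\min\{\gamma,1/\log(2e/\gamma)\}$. Then

$$|h(\xi)|\le(e/\gamma)^q2^{-s}+2^{-q}\le4\cdot2^{-\theta_1s},\qquad|\xi-a|\le\rho/8. \tag{9}$$

This also holds trivially when $q=0$.

*Several variables.* We claim that an estimate of the form (9) holds on polydiscs in $l$ variables, with constants depending on $l$ and $\gamma$, if $|h|\le2^{-s}$ at $\gamma n^l$ or more grid points of the cube of radius $\rho/8$.

Indeed, at least $\gamma n/2$ values of the first coordinate each carry at least $\gamma n^{l-1}/2$ such points. For each of these values, induction bounds $h$ on the whole complex polydisc of radius $\rho/8$ in the other variables. Fixing those variables and applying (9) to the first one proves the claim.

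*Passage to the whole sheet.* For $n<16/\rho$ the lemma is trivial, since $s\le n$. Otherwise the cube of radius $\rho/8$ about $\varphi_y(t_0)$ contains at least $(\rho n/16)^N$ grid points. Put $\kappa=\frac12(\rho/16)^N$. Then at least $\kappa n^N$ of them belong to $Y$.

The claim gives $|G|\le C2^{-\theta s}$ on the polydisc of radius $\rho/8$. Hence the same bound holds for $P\circ\varphi$ on a polydisc of radius $c$ about $t_0$. The two-constants inequality in $D^{\rho_1}$ extends it to $D$, with a smaller $\theta$. □

The second lemma shows that a normalized polynomial cannot be too small on a full-dimensional cube.

**Lemma 2.** Let $\|P\|=1$ and $\Lambda=\|P\|_R$. For every cube $S\subset E$ with side $r\le\sigma/2$,

$$\max_S|P|\ge r^{C(1+\log\Lambda)}.$$

*Proof.* By orthogonality of the $T_\beta$, there is $x_0\in E$ with $|P(x_0)|\ge2^{-(N+1)/2}$. Let $x_1$ be the center of $S$ and let $\mu=\max_S|P|$. We may assume $\mu\le1$. By (8), for a suitable $C\ge1$ the function

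$$h(\xi)=P(x_1+\xi(x_0-x_1))/(C\Lambda)$$

satisfies $|h|\le1$ within distance $\sigma/2$ of $[0,1]$. Since $\Lambda\ge1$, it also satisfies $|h|\le\mu$ on $[-r/4,r/4]$.

Apply the three-circles theorem to $h(r(w+w^{-1})/8)$ on $1\le|w|\le2\sigma/r$. On the circle $|w|=\sigma/r$ it gives the bound

$$\mu^{1/\log(2\sigma/r)}\le\mu^{1/\log(1/r)}.$$

The image of this circle is an ellipse enclosing the disc $|\xi|\le\sigma/16$, so the bound holds for $h$ on that disc. The two-constants inequality now yields

$$c/\Lambda\le|h(1)|\le\mu^{\theta/\log(1/r)},$$

and the assertion follows by taking logarithms. □

**Theorem 1.** Let $0<\varepsilon\le1/2$. The parameters of the TIA can be chosen, in terms of $N,K,\varepsilon$ only, so that for every $f\in\mathcal F_K$ the algorithm does not fail, uses at most $C\log^{2N^2}(1/\varepsilon)$ trials, and returns continuous functions satisfying

$$\underline f\le f\le\overline f\le\underline f+\varepsilon\quad\text{on }D. \tag{10}$$

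With another choice of parameters, the same holds for every $f\in\mathcal A_K$ with at most $C\log^N(1/\varepsilon)$ trials. Both assertions hold whichever trials are abandoned in Step 1.

*Proof.* Take $\kappa$ from Lemma 1 and put

$$m=\lceil\log(1/\varepsilon)\rceil,\qquad r=\min\{(\varepsilon/(6K))^K,\sigma/2\},\qquad\omega=Kr^{1/K}.$$

Then $r\le\omega\le\varepsilon/6$ and $\log(1/r)\le Cm$. Let $M$ be a large integer, to be fixed in terms of $N$ and $K$. The other constants do not depend on $M$.

We first show that, for some $c_0>0$, the polynomial of Step 2 satisfies

$$\max_{y\in D}|P(y,f(y))|\le2^{-2c_0n},\qquad\max_S|P|\ge2^{-Cn/M} \tag{11}$$

for every cube $S\subset E$ of side $r$. Write $\Lambda=\|P\|_R$.

*The class $\mathcal F_K$.* Choose

$$n=(Mm)^{N+1},\qquad d=k=(Mm)^N,\qquad\lambda=0.$$

The polynomial has $(d+1)^{N+1}>n^N$ coefficients. Hence the minimum of (6) is zero, and $P$ vanishes at all data points. Also $\Lambda\le R^{(N+1)d}$.

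Lemma 1, applied to $P/\Lambda$ with $s=n$, bounds $|P|$ on the graph by $2^{Cd-\theta n}$. Since $d\le n/M$, this gives the first inequality of (11) for large $M$. Lemma 2 gives $\max_S|P|\ge2^{-Cmd}=2^{-Cn/M}$.

*The class $\mathcal A_K$.* Choose

$$n=d=Mm,\qquad k=K,\qquad\lambda=R^{-d}.$$

The product of the ellipses with $\varrho=R^2$ lies in $E^{1/K}$. Hence the Chebyshev coefficients of $H$ from (4) are at most $2^{N+1}R^{-2|\beta|_1}$ in modulus. Let $H_d$ be the truncation of $H$ to degree $d$ in each $y_i$. Then

$$\|H_d\|_R\le C,\qquad\max_E|H-H_d|\le C\lambda.$$

Since $\max_E|H|\ge1/K$ and the coefficients decay geometrically, some coefficient with $|\beta|_1\le C$ has modulus at least $c$. Thus $\|H_d\|\ge c$ for large $M$, and

$$J(P)\le J(H_d/\|H_d\|)\le C\lambda^2.$$

It follows that $\Lambda\le C$ and that, for large $M$,

$$|P(y,f(y))|\le Cn^{N/2}R^{-n}\le R^{-n/2},\qquad y\in Y.$$

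Lemma 1 with $s=(n/2)\log R$ gives the first inequality of (11). Lemma 2 gives $\max_S|P|\ge2^{-Cm}=2^{-Cn/M}$.

In either case, put $\delta_0=2^{-c_0n}$ and fix $M$ so large that $2\delta_0<2^{-Cn/M}$. By (11), $|P|<\delta_0$ on the graph, while every cube of side $r$ in $E$ contains a point with $|P|>2\delta_0$. In particular, $P$ depends on $z$, and the algorithm does not fail.

*Validity of the bounds.* We have $W(y,f(y))<0$ on $D$. On a region, each continuous function $f-\zeta_j$ therefore has no zeros and keeps its sign. The trial of Step 4 reveals these signs. Hence $\zeta^-<f<\zeta^+$ on $D'$, and (3) gives $\underline f\le f\le\overline f$ on $D$. Both functions (7) satisfy (3) and so are continuous.

*Distance between the bounds.* Fix $y\in D$ and a cube $S'\subset D$ of side $r$ containing it. The cube

$$S=S'\times[f(y)+\omega,\ f(y)+\omega+r]$$

lies in $E$, so it contains a point $(y',z')$ with $|P(y',z')|>\delta$. Since $D'$ is dense, we may take $y'\in D'$.

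By (3), $z'\ge f(y')$. On the interval $[f(y'),\zeta^+(y')]$ we have $|P(y',\cdot)|\le\delta$. Therefore $\zeta^+(y')<z'$, and

$$\overline f(y)\le z'+\omega\le f(y)+3\omega\le f(y)+\varepsilon/2.$$

Symmetrically, $\underline f(y)\ge f(y)-\varepsilon/2$. This proves (10).

*Number of trials.* The total degree of $\Delta$ is at most $8Ndk$. The regions are components of the complement of the zero set of $\Delta(y)\prod_i(1-y_i^2)$. For a nonzero polynomial of degree $b\ge1$ in $N$ variables, this complement has at most $Cb^N$ components (see Warren [21]).

The TIA therefore makes at most $n^N+C(dk)^N$ trials. This is at most $Cm^{2N^2}$ for the first choice of parameters and at most $Cm^N$ for the second. □

**Remark 3.** The trial results may have errors up to $2^{-n}$. By (8) and Cauchy's estimate, such errors change the values of $P$ by at most $C\Lambda2^{-n}$ and those of $H_d$ by at most $C\lambda$. Thus (11) persists with a smaller $c_0$; in the first case one takes $s=n/2$. For large $M$, the computed and exact values in Step 4 lie between the same roots. On $\mathcal A_K$, therefore, $O(\log(1/\varepsilon))$ correct digits per trial suffice.

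**Corollary 1.** Under the conditions of Theorem 1, apply (2), with any fixed sequence of minima and maxima, to $f$ and to $\underline f$. Then

$$\underline f_i\le f_i\le\underline f_i+\varepsilon,\qquad0\le i\le N,$$

for all values of the outer coordinates. Every minimizer of $\underline f$ solves (1) with accuracy $\varepsilon$. The set $\{y:\underline f(y)\le\min\overline f\}$ contains all global minimizers of $f$, and $f\le f^*+2\varepsilon$ on it.

*Proof.* Minimization and maximization preserve inequalities and commute with the addition of constants. All assertions follow from (10). □

If $K$ is unknown, the rates survive, although the error is no longer certified.

**Corollary 2.** There is a method with two iterations and $\nu$ trials that does not use $K$ and approximates every continuous subanalytic $f:D\to[-1/2,1/2]$ uniformly with error $O(\exp(-a\nu^{1/(2N^2)}))$. A second such method has error $O(\exp(-a\nu^{1/N}))$ for every $f\in\bigcup_K\mathcal A_K$. The number $a>0$ and the implied constants depend on $f$.

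*Proof.* We use the selection idea of Lepskii [13]. Fix one of the two choices of parameters. The bound on the number of trials holds for every input, whether or not it belongs to the class.

For each $K\ge2$, run the TIA with the smallest $\varepsilon_K\in\{1/2,1/4,\dots\}$ for which this bound is at most $\nu2^{-K}$, if there is one. These finitely many runs share the same two iterations. Discard those that fail.

Let $K_1$ be the least index such that, among the remaining runs with $K\ge K_1$, every lower function (7) lies below every upper function. Return the maximum of these lower functions.

Suppose that $f$ belongs to the class with index $K_0$. For large $\nu$, the run $K_0$ is present, and all runs with $K\ge K_0$ satisfy (10). Hence $K_1\le K_0$. Both $f$ and the returned function lie between the bounds of the run $K_0$, so they differ by at most $\varepsilon_{K_0}$. □

Let us turn to the speed up. Suppose that a trial at $y$ takes an unknown time $\tau(y)\in(0,T]$, and let $T_Q$ be the time spent on trials with $Q$ processors.

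**Theorem 2.** Let no trials be abandoned, and let the choices in Steps 2–4 be made by fixed rules. Then the trial points of the TIA do not depend on $Q$ or $\tau$, so there are no redundant trials. Moreover,

$$T_Q\le T_1/Q+2T.$$

In particular, the speed up $T_1/T_Q$ is at least $Q/2$ whenever $Q\le T_1/(2T)$. On $\mathcal A_K$, with the second choice of parameters,

$$T_Q\le CT\big(1+Q^{-1}\log^N(1/\varepsilon)\big). \tag{12}$$

*Proof.* The points of the first iteration are fixed, and those of the second depend only on its results. The time bound is the argument of Graham [11]. In each iteration, all processors are busy until the last trial starts. The iteration therefore lasts at most its total work divided by $Q$, plus $T$. Adding the two bounds and applying Theorem 1 completes the proof. □

## 5. LOWER BOUNDS

We now show that on $\mathcal A_K$ neither the order of the number of trials nor the number of iterations can be reduced. This is true even for problem (1) alone. Say that a method has *accuracy* $\varepsilon$ on a class if it always returns a point $y$ with $f(y)\le f^*+\varepsilon$, or always returns a number within $\varepsilon$ of $f^*$.

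**Theorem 3.** Let $K\ge\max\{N,8\}$. There are $c,\varepsilon_0>0$, depending only on $N$, with the following property. If a deterministic method has accuracy $\varepsilon\le\varepsilon_0$ on $\mathcal A_K$ and makes at most $\nu$ trials, then:

(i) $\nu\ge c\log^N(1/\varepsilon)$, whatever the number of iterations;

(ii) $\nu\ge c\varepsilon^{-N/2}$, if the method has only one iteration.

*Proof.* Call a real polynomial *small* if its modulus is at most $1/2$ on the complex polydisc $|y|\le2$. By Cauchy's estimate, a small polynomial has Lipschitz constant at most $N/2$ on $D$. The same is true of a continuous selection of finitely many small polynomials, which therefore satisfies (3).

(i) Every small polynomial $g$ belongs to $\mathcal A_K$, with the sheet $(t,g(t))$ and $H=(z-g)/3$. Run the method on $f=0$, and put $d=\lfloor(\nu+1)^{1/N}\rfloor$. Since $(d+1)^N>\nu+1$, some nonzero polynomial $g$ of degree at most $d$ in each variable vanishes at all trial points and at the returned point, if there is one.

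Scale $g$ so that its maximum modulus on $|y|\le2$ is $1/2$. This polydisc lies in the product of the ellipses with $\varrho=5$. Bernstein's growth inequality gives $\max_D|g|\ge5^{-Nd}/2$. Choose the sign of $g$ so that $\min_Dg=-\max_D|g|$.

The method gives the same answer for $g$ as for the zero function. Hence $\varepsilon\ge5^{-Nd}/4$, which proves (i).

(ii) The trial points are now fixed in advance, and by (i) we may assume $\nu\ge1$. Put $l=\lfloor\nu^{1/N}\rfloor+1$ and $r=1/(8l)$. Divide each of the cubes $[1/4,1/2]^N$ and $[3/4,1]^N$ into $l^N$ equal cubes. Since $l^N>\nu$, we find in them open Euclidean balls $B_1$ and $B_2$, respectively, of radius $r$ and free of trial points. Let $b_1,b_2$ be their centers.

Choose $c_1=c_1(N)>0$ so that

$$g(y)=c_1y_1^2\prod_{i=1}^2\Big(\sum_{j=1}^N(y_j-b_{ij})^2-r^2\Big)$$

is small. Let $h_0=g$ for $y_1\le0$ and $h_0=0$ otherwise. For $i=1,2$, let $h_i=g$ on $B_i$ and $h_i=h_0$ elsewhere.

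All three functions are continuous and satisfy (4) with $H=z(z-g)/4$. Their graphs are covered by the sheets $(t,g(t))$ and $(t,0)$. The first sheet lies in each graph over $y_1\le0$, and the second over $0\le y_1\le1/4$. Thus $h_0,h_1,h_2\in\mathcal A_K$.

The three functions agree at all trial points. However, $\min h_0=0$, whereas for $i=1,2$ we have $h_i\ge0$ outside $B_i$ and $h_i(b_i)\le-c_2r^2$, with $c_2=c_2(N)>0$. No point belongs to both balls, so either kind of answer forces $\varepsilon\ge c_2r^2/2$. This proves (ii). □

**Corollary 3.** Let $K\ge\max\{N,8\}$ and $\varepsilon\le\varepsilon_0$. Among deterministic methods with accuracy $\varepsilon$ on $\mathcal A_K$, the bound (12) is optimal for every $Q$ in the worst case over functions and trial times, up to a factor depending only on $N$ and $K$.

*Proof.* Take $\tau\equiv T$. A method that makes $\nu\ge1$ trials needs time at least $T\max\{1,\nu/Q\}$. Apply Theorem 3(i). □

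## 6. CONCLUDING REMARKS

For continuous subanalytic functions with a known bound $K$, two parallel iterations with polylogarithmically many trials solve all subproblems of the nested scheme with guaranteed accuracy. On $\mathcal A_K$, unknown singularities change the number of trials only by a constant factor in comparison with analytic functions. Their price is one more iteration, and without it the cost becomes a power of $1/\varepsilon$.

For the full class $\mathcal F_K$ the result is not known to be sharp. For large $K$, the best exponent of $\log(1/\varepsilon)$ lies between $N$ and $2N^2$, and we have not determined it.

The constants in the proofs grow quickly with $N$ and $K$, and the method needs accurate function values. No numerical experiments are reported here, so its efficiency at moderate accuracy remains to be studied.

## REFERENCES

1. F. Aràndiga, A. Cohen, R. Donat, and N. Dyn, Interpolation and approximation of piecewise smooth functions, *SIAM J. Numer. Anal.* 43, 41–57 (2005).
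2. F. Bachoc, T. Cesari, and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977 (2021).
3. P. L. Bartlett, V. Gabillon, and M. Valko, A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, *Proc. Algorithmic Learning Theory* (2019), arXiv:1810.00997.
4. E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67, 5–42 (1988).
5. E. Bombieri and J. Pila, The number of integral points on arcs and ovals, *Duke Math. J.* 59, 337–357 (1989).
6. C. R. Carr and C. W. Howe, *Quantitative Decision Procedures in Management and Economics*, McGraw-Hill, New York, 1964.
7. G. E. Collins, Quantifier elimination for real closed fields by cylindrical algebraic decomposition, *Lecture Notes in Computer Science* 33, 134–183 (1975).
8. L. Demanet and A. Townsend, Stable extrapolation of analytic functions, *Found. Comput. Math.* 19, 297–331 (2019).
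9. T. Dokken, Approximate implicitization, in *Mathematical Methods for Curves and Surfaces*, Vanderbilt University Press, Nashville, 2001, pp. 81–102.
10. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84, 497–540 (1996).
11. R. L. Graham, Bounds on multiprocessing timing anomalies, *SIAM J. Appl. Math.* 17, 416–429 (1969).
12. V. A. Grishagin, Ya. D. Sergeyev, and R. G. Strongin, Parallel characteristical algorithms for solving problems of global optimization, *J. Global Optimization* 10, 185–206 (1997).
13. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* 35, 454–466 (1990).
14. S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre, Semi-algebraic approximation using Christoffel–Darboux kernel, *Constr. Approx.* 54, 391–429 (2021).
15. S. A. Pijavskii, An algorithm for finding the absolute extremum of a function, *USSR Comput. Maths Math. Phys.* 12, 57–67 (1972).
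16. L. Plaskota, G. W. Wasilkowski, and Y. Zhao, The power of adaption for approximating functions with singularities, *Math. Comp.* 77, 2309–2338 (2008).
17. Ya. D. Sergeyev and V. A. Grishagin, Parallel asynchronous global search and the nested optimization scheme, *J. Comput. Anal. Appl.* 3, 123–145 (2001).
18. R. E. Shafer, On quadratic approximation, *SIAM J. Numer. Anal.* 11, 447–460 (1974).
19. R. G. Strongin, V. P. Gergel, and K. A. Barkalov, Adaptive global optimization based on a block-recursive dimensionality reduction scheme, *Avtomatika i Telemekhanika*, No. 8, 136–148 (2020) (in Russ.).
20. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.
21. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133, 167–178 (1968).
22. R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986 (2026).
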